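\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FI}{\mathcal{I}}

\title{Asymptotic Optimality of Speed-Gradient Control\\ for Conservative Systems with Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A volume-preserving control-affine system with a proper conserved energy is considered. The control is bounded by
$\gamma$, the input carries white noise of intensity $\sigma = \sqrt{2\varepsilon\gamma}$ with any fixed
$\varepsilon > 0$, and the initial state has a bounded density. The noise is assumed to raise the energy on average, as
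it does in mechanical systems whose input forces have no common zero. For every bounded running cost, accumulated until
a given energy level is reached from below, we construct a possibly nonsmooth first integral whose Speed-Gradient
feedback is optimal among all nonanticipating controls as $\gamma \to 0$. No integrability, ergodicity or bracket
condition is needed. For time-optimal swing-up, the energy is an optimal goal function if it is the only first
integral, but not for the vibrating string. For fully actuated mechanical systems with Anosov energy levels we find, up
to a logarithmic factor, how much noise optimality requires. Speed-Gradient energy control is asymptotically time
optimal if $\gamma \ll \sigma \ll \sqrt{\gamma}$. If $\sigma\sqrt{\log(1/\gamma)} \ll \gamma$, in particular without
noise, the minimum time is determined by periodic orbits, and it is strictly shorter unless the potential is constant.
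\end{abstract}

\section{Introduction}

The controlled conservative system
\begin{equation} \label{Sys}
  \dot{x} = f_0(x) + \sum_{i=1}^m u_i f_i(x), \qquad |u| \le \gamma,
\end{equation}
whose free motion preserves a volume and an energy function $H$, is a basic model in the control of oscillations. The
Speed-Gradient (SG) method \cite{Fradkov} treats it as follows. One picks a goal function $Q$ that the free motion
conserves, forms the vector $\nabla Q = (f_1 Q, \ldots, f_m Q)$ of its derivatives along the input fields, and applies
the feedback $u = \gamma \psi(\nabla Q)$, where $g^T \psi(g) \le 0$ for all $g$. Dolgopolik and Fradkov \cite{DF}
extended the method to nonsmooth goal functions. They stabilized the Brockett integrator almost globally with an
arbitrarily small $\gamma$, and used $Q = |H - H^*|$ to bring a vibrating string to a prescribed positive energy in
finite time. Below the level $H^*$, the normalized form of the latter algorithm is
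\begin{equation} \label{EnergyLaw}
  u = \gamma \, \nabla H / |\nabla H| \qquad (u = 0 \text{ if } \nabla H = 0).
\end{equation}
We call it the \emph{energy law}.

An SG algorithm is greedy: it optimizes the instantaneous rate of change of $Q$. When $\gamma$ is small, the transient
is long, and it is natural to ask how much this greediness costs and whether a better goal function removes the loss.

Answers are known when the free motion has a simple structure. Systems with one fast angle were treated by averaging in
\cite{CAS,BP}. Nonresonant linear oscillators were studied in \cite{FO}, and planar flows in \cite{IK}. Singularly
perturbed stochastic control problems are the subject of \cite{Kushner}. Stochastic averaging has been combined with
dynamic programming for integrable, partially integrable and ergodic Hamiltonian systems, and it leads to feedbacks of
SG type (see the survey \cite{Zhu}). All these works start from a finite family of slow variables that describes the
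free motion. No such description is available for a general Hamiltonian system, in which invariant tori and chaotic
zones are interwoven. For \emph{linear} equations with a large incompressible drift, it is known that first integrals
of Sobolev class can replace slow variables \cite{BHN,CKRZ}, and we borrow this idea.

In this paper we prove that the nonsmooth SG method is asymptotically optimal, whatever the structure of the free
motion (Theorem~\ref{Thm_Main}). The theorem requires a random initial state with a bounded density, and an input noise
that preserves volume and raises the energy on average. The noise has intensity $\sqrt{2 \varepsilon \gamma}$ with an
arbitrary fixed $\varepsilon > 0$, so for small $\varepsilon$ its direct contribution to the energy over a time
$1/\gamma$ is $O(\sqrt{\varepsilon})$. The optimal goal function is a Sobolev first integral independent of $\gamma$.
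Conversely, every feedback $u = \gamma a(x)$ that is asymptotically optimal for a uniformly distributed initial state
is an SG algorithm for this goal function.

The noise cannot be omitted. For fully actuated mechanical systems with Anosov energy levels we compute the asymptotic
minimum time of swing-up on both sides of the threshold at which the noise intensity equals $\gamma$, apart from a
logarithmic window (Theorem~\ref{Thm_Anosov}). Above the threshold the energy law is optimal. Below it one does better
by following unstable periodic orbits, unless the potential is constant. The idea of stabilizing the best periodic
orbit by a small control comes from \cite{OGY,HO}, and periodic orbits were used to produce energy growth in slowly
driven systems in \cite{GT}.

Section~\ref{Sec_Prelim} contains the assumptions and an approximation lemma. The optimal SG algorithm is constructed
in Section~\ref{Sec_Main}. In Section~\ref{Sec_Energy} the result is applied to energy control and to the vibrating
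string. Chaotic mechanical systems are studied in Section~\ref{Sec_Anosov}.

\section{Preliminaries}
\label{Sec_Prelim}

Let $M$ be a smooth manifold, let $\mu$ be a measure on $M$ with a smooth positive density, and let $\| \cdot \|$ be
the norm of $L^2(\mu)$. Smooth means $C^{\infty}$. In Sections~\ref{Sec_Prelim}--\ref{Sec_Energy} we assume the
following.
\begin{enumerate}
\item[(A1)] The vector fields $f_0, \ldots, f_m$ are smooth and have zero divergence with respect to $\mu$.
\item[(A2)] The function $H$ is smooth, its sublevel sets are compact, and $f_0 H = 0$.
\item[(A3)] A level $H^* > \min H$ is given, and $\sum_{i=1}^m f_i^2 H > 0$ on $\{ H \le H^* \}$.
\end{enumerate}
Denote $\Omega = \{ H < H^* \}$.

The main example is a mechanical system on a Riemannian manifold $N$ with a proper energy $H(q, v) = |v|^2/2 + U(q)$,
bounded below, and the control force $\sum u_i Y_i(q)$. Here $M = TN$, $\mu$ is the Liouville measure, and $f_i$ is the
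vertical lift of the vector field $Y_i$. Since $f_i^2 H = |Y_i|^2$, assumption (A3) holds if the $Y_i$ have no common
zero. A single input is allowed. The Brockett integrator with $f_0 = 0$ and $H = |x|^2$ also satisfies (A1)--(A3).

All motions will be stopped on leaving $\Omega$. We may therefore multiply $f_0, \ldots, f_m$ by a smooth function of
$H$ that equals $1$ for $H \le H^* + 1$ and $0$ for $H \ge H^* + 2$. The field $f_0$ remains divergence free. Put
$$
  \nabla \varphi = (f_1 \varphi, \ldots, f_m \varphi), \qquad
  \nabla \cdot \xi = \sum_{i=1}^m \diver (\xi_i f_i), \qquad \Delta \varphi = \nabla \cdot \nabla \varphi.
$$
Then $\int \xi^T \nabla \varphi \, d\mu = - \int \varphi \, \nabla \cdot \xi \, d\mu$, and $\Delta = \sum f_i^2$ on
$\Omega$.

Denote by $\FI$ the set of all $\varphi \in L^2(\mu)$ that vanish outside $\Omega$ and satisfy $f_0 \varphi = 0$ and
$\nabla \varphi \in L^2(\mu)$ in the sense of distributions on $M$. This is our space of \emph{first integrals}. It is
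a Hilbert space with the norm $(\| \varphi \|^2 + \| \nabla \varphi \|^2)^{1/2}$.

By Friedrichs' lemma, mollification in local charts gives smooth functions $\varphi_k \to \varphi$ with
$f_i \varphi_k \to f_i \varphi$ in $L^2$ for $0 \le i \le m$. Their supports lie in any prescribed neighbourhood of the
support of $\varphi$, and they are uniformly bounded if $\varphi$ is bounded. Hence the usual chain rule holds: $\FI$
is closed under composition with piecewise linear functions vanishing at zero, and $\nabla \varphi = 0$ a.e. on each
level set of $\varphi$.

The next lemma takes the place of an ergodicity assumption.

\begin{lemma} \label{Lem_Corrector}
Let $\xi \in L^2(M; \R^m)$ and $r \in L^2(\Omega)$ satisfy $\int \xi^T \nabla \varphi \, d\mu = \int r \varphi \, d\mu$
for all $\varphi \in \FI$. Then for any $\delta > 0$ there exist $w \in C_c^{\infty}(M)$ and
$\zeta \in C_c^{\infty}(M; \R^m)$ such that
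$$
  \| \zeta - \xi \| + \| f_0 w + \nabla \cdot \zeta + r \|_{L^2(\Omega)} < \delta.
$$
\end{lemma}

\begin{proof}
The pairs $(\zeta, f_0 w + \nabla \cdot \zeta)$ form a linear subspace of $L^2(M; \R^m) \times L^2(\Omega)$. Let
$(\eta, \varphi)$ be orthogonal to it, and extend $\varphi$ by zero. Taking $\zeta = 0$ gives $f_0 \varphi = 0$, and
taking $w = 0$ gives $\nabla \varphi = \eta$. Thus $\varphi \in \FI$, and by hypothesis $(\xi, -r)$ is orthogonal to
$(\eta, \varphi)$. So $(\xi, -r)$ lies in the closure of the subspace.
\end{proof}

\section{Optimal Nonsmooth Speed-Gradient Algorithm}
\label{Sec_Main}

\subsection{Problem Formulation}

Add white noise to the input of (\ref{Sys}), and consider the Stratonovich equation
\begin{equation} \label{NoisySys}
  dx = f_0(x) \, dt + \sum_{i=1}^m f_i(x) \circ \big( (u_i + \gamma b_i(x)) \, dt + \sigma \, dW_i \big),
  \qquad |u| \le \gamma.
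\end{equation}
The bounded Borel function $b \colon M \to \R^m$ describes weak friction and may be zero. In this section and the next
one, $\sigma^2 = 2 \varepsilon \gamma$ with a fixed $\varepsilon > 0$. We use the slow time $s = \gamma t$, write $x_s$
for the state at slow time $s$, and put $a = u / \gamma$. It is convenient to add the drift
$\varepsilon \sum (\diver f_i) f_i$ in slow time. It vanishes on $\Omega$, and it makes the generator equal to
\begin{equation} \label{Generator}
  \gamma^{-1} f_0 + \varepsilon \Delta + (a + b)^T \nabla
\end{equation}
on all of $M$.

The initial state has a fixed bounded density $m_0$ with respect to $\mu$, which vanishes outside $\Omega$. An
\emph{admissible control} is any progressively measurable process with $|a_s| \le 1$, on any filtered probability space
that carries the initial state and the Brownian motion. By Girsanov's theorem, each Borel feedback with values in the
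unit ball defines an admissible control, uniquely in law, and changing the feedback on a null set has no effect.

Let $\tau$ be the slow time at which $H$ first reaches $H^*$. The cost is
$$
  J_{\gamma}(a) = \E \int_0^{\tau} e^{-\lambda s} \big( c_0(x_s) + c_1(a_s) \big) \, ds,
$$
where $\lambda \ge 0$, $c_0$ is a bounded Borel function, and $c_1 \ge 0$ is continuous with $c_1(0) = 0$. Time-optimal
swing-up corresponds to $c_0 = 1$, $c_1 = 0$, $\lambda = 0$. The function $c_0$ need not be conserved or nonnegative,
so regulation problems are included as well, with $H^*$ serving as a safety level.

\subsection{Feedback Construction}

Let $\psi(g)$ be a Borel choice of a minimizer of $a^T g + c_1(a)$ over $|a| \le 1$. Comparison with $a = 0$ shows that
$g^T \psi(g) \le 0$. If $c_1 = 0$, then $\psi(g) = - g / |g|$ for $g \ne 0$. Define
$$
  h(x, g) = b(x)^T g + \min_{|a| \le 1} \big( a^T g + c_1(a) \big), \qquad L = 1 + \sup |b|.
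$$
Then $h(x, 0) = 0$, and $h$ is $L$-Lipschitz in $g$.

We shall use the barrier $G = A (e^{\kappa H^*} - e^{\kappa H})_+ \in \FI$. On $\Omega$ one has
\begin{equation} \label{Barrier}
  - \varepsilon \Delta G - L |\nabla G|
  = A \kappa e^{\kappa H} \big( \varepsilon \Delta H + \varepsilon \kappa |\nabla H|^2 - L |\nabla H| \big) \ge 1,
\end{equation}
provided that first $\kappa$ and then $A$ are chosen large. Indeed, the expression in parentheses is at least
$\varepsilon \Delta H - L^2 / (4 \varepsilon \kappa)$, and (A3) applies.

The goal function is obtained by testing the Bellman equation against first integrals only.

\begin{proposition} \label{Prp_Goal}
There exists $Q \in \FI$ such that $|Q| \le \mathrm{const} \cdot G$ and
\begin{equation} \label{GoalEq}
  \varepsilon \int \nabla Q^T \nabla \varphi \, d\mu
  = \int \big( c_0 + h(x, \nabla Q) - \lambda Q \big) \varphi \, d\mu \quad \forall \varphi \in \FI.
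\end{equation}
\end{proposition}

\begin{proof}
Put $\Lambda = L^2 / \varepsilon$, and define an operator $\mathcal{A}$ from $\FI$ to its dual by
$$
  \langle \mathcal{A} P, \varphi \rangle = \int \big( \varepsilon \nabla P^T \nabla \varphi
  + (\lambda + \Lambda) P \varphi - h(x, \nabla P) \varphi \big) \, d\mu.
$$
If $z = P_1 - P_2$ or $z = (P_1 - P_2)_+$, then
$$
  \langle \mathcal{A} P_1 - \mathcal{A} P_2, z \rangle
  \ge \varepsilon \| \nabla z \|^2 + \Lambda \| z \|^2 - L \| \nabla z \| \| z \|
  \ge \frac{\varepsilon}{2} \| \nabla z \|^2 + \frac{\Lambda}{2} \| z \|^2.
$$
The first choice shows that the Lipschitz operator $\mathcal{A}$ is strongly monotone, so it has a Lipschitz inverse.
The second shows that $P_1 \le P_2$ whenever $\mathcal{A} P_1 \le \mathcal{A} P_2$ on nonnegative test functions.

Let $\overline{G} = G \sup |c_0|$. Multiply (\ref{Barrier}) by a nonnegative $\varphi \in \FI$ and integrate by parts.
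This is legitimate because $G$ agrees on $\Omega$ with a smooth function, while $\varphi$ and $\nabla \varphi$ vanish
a.e. outside $\Omega$. One gets
$$
  \mathcal{A} \overline{G} \ge c_0 + \Lambda \overline{G}, \qquad
  \mathcal{A} (- \overline{G}) \le c_0 - \Lambda \overline{G}.
$$
Hence the sequence defined by $P_0 = - \overline{G}$ and $\mathcal{A} P_{k+1} = c_0 + \Lambda P_k$ is nondecreasing and
bounded by $\overline{G}$. It converges in $L^2$, and therefore in $\FI$. Its limit satisfies (\ref{GoalEq}).
\end{proof}

The control law is the SG algorithm for this goal function:
\begin{equation} \label{ControlLaw}
  u = \gamma \psi(\nabla Q(x)).
\end{equation}
Note that $Q$ depends on neither $\gamma$ nor $m_0$.

\subsection{Optimality of the Control Law}

\begin{theorem} \label{Thm_Main}
Let (A1)--(A3) hold, let $\sigma^2 = 2 \varepsilon \gamma$ with a fixed $\varepsilon > 0$, and let the initial density
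$m_0$ be bounded. Let $Q$ be any function with the properties stated in Proposition~\ref{Prp_Goal}. Then:
\begin{enumerate}
\item the infimum of $J_{\gamma}$ over all admissible controls tends to $\int Q m_0 \, d\mu$ as $\gamma \to 0$;

\item the cost of the SG algorithm (\ref{ControlLaw}) tends to the same limit;

\item if $m_0$ is bounded away from zero on $\Omega$, and a Borel feedback $a(x)$ independent of $\gamma$ fails to
minimize $a^T \nabla Q(x) + c_1(a)$ on a subset of $\Omega$ of positive measure, then
$\liminf_{\gamma \to 0} J_{\gamma}(a) > \int Q m_0 \, d\mu$.
\end{enumerate}
\end{theorem}

Since $m_0$ is arbitrary, the first assertion implies that $Q$ is unique. The proof needs an estimate that is uniform
in the large drift $\gamma^{-1} f_0$ and in the control. Without control it is the Kipnis--Varadhan inequality, which
we derive by the forward-backward martingale method of Lyons and Zheng (see \cite{KLO}).

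\begin{lemma} \label{Lem_KV}
For any $S > 0$ there exists $C_S$, independent of $\gamma$ and of the admissible control, such that
$$
  \E \int_0^S |\eta(x_s)| \, ds \le C_S \| \eta \|, \qquad
  \E \sup_{s' \le S} \Big| \int_0^{s'} e^{-\lambda s} (\nabla \cdot \xi)(x_s) \, ds \Big| \le C_S \| \xi \|
$$
for all $\eta \in L^2(\mu)$ and $\xi \in C_c^{\infty}(M; \R^m)$.
\end{lemma}

\begin{proof}
Girsanov's theorem gives a measure $\Prob_0$ under which the term $a + b$ disappears from (\ref{Generator}) on
$[0, S]$, and
\begin{equation} \label{Girsanov}
  \E_0 (d\Prob / d\Prob_0)^2 \le e^{L^2 S / 2 \varepsilon}, \qquad
  \E (d\Prob_0 / d\Prob)^2 \le e^{L^2 S / 2 \varepsilon}.
\end{equation}
Let $\E_{\mu}$ refer to the process with generator $\gamma^{-1} f_0 + \varepsilon \Delta$ started from the finite
measure $\mu|_{\{ H \le H^* + 2 \}}$. Since $m_0$ is bounded, $\E |Z| \le C_S (\E_{\mu} Z^2)^{1/2}$ for every
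functional $Z$ of the path on $[0, S]$.

The operators $\pm \gamma^{-1} f_0 + \varepsilon \Delta$ are formally adjoint. They are built from smooth compactly
supported vector fields, so their semigroups preserve $C_c^{\infty}(M)$ and are adjoint in $L^2(\mu)$. Consequently, the
process is stationary under $\E_{\mu}$, and reversing time changes the sign of $f_0$. Stationarity gives the first
inequality.

For $\varphi \in C_c^{\infty}(M)$, add It\^o's formulas for $\varphi(x_s)$ and for $\varphi(x_{S - s})$. The terms with
$f_0$ cancel, and
$$
  - 2 \varepsilon \int_0^{s'} \Delta \varphi(x_s) \, ds = Z_{s'} + \widehat{Z}_S - \widehat{Z}_{S - s'}.
$$
Here $Z$ and $\widehat{Z}$ are martingales for the direct and the reversed process, with
$\E_{\mu} Z_S^2 = \E_{\mu} \widehat{Z}_S^2 = 2 \varepsilon S \| \nabla \varphi \|^2$. Doob's inequality yields
\begin{equation} \label{Doob}
  \E \sup_{s' \le S} \Big| \int_0^{s'} \Delta \varphi(x_s) \, ds \Big| \le C_S \| \nabla \varphi \|.
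\end{equation}

The semigroup of $\Delta$ also preserves $C_c^{\infty}(M)$. Hence this space is a core for $\Delta$, and
$(1 - \Delta) C_c^{\infty}(M)$ is dense in $L^2(\mu)$. So one can write
$\nabla \cdot \xi = \varphi - \Delta \varphi + \eta$ with $\varphi \in C_c^{\infty}(M)$ and
$\| \eta \| \le \| \xi \|$. Multiplying by $\varphi$ and integrating gives
$\| \varphi \| + \| \nabla \varphi \| \le 2 \| \xi \|$. For $\lambda = 0$ the second inequality now follows from the
first one and (\ref{Doob}). The general case follows by integration by parts in $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_Main}]
Below, $C$ denotes constants independent of $\gamma$, of $S$ and of the control. By (\ref{Barrier}) and $f_0 G = 0$,
the process $G(x_{s \wedge \tau}) + s \wedge \tau$ is a supermartingale for every control. Therefore
\begin{equation} \label{Tail}
  \Prob(\tau > S) \le \frac{\max G}{S}, \qquad
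  \E (\tau - S)_+ \le \Prob(\tau > S) \max G \le \frac{C}{S}.
\end{equation}

Fix $S$ and $\delta > 0$, and put $r = c_0 + h(x, \nabla Q) - \lambda Q$. By (\ref{GoalEq}),
Lemma~\ref{Lem_Corrector} applies to $\xi = \varepsilon \nabla Q$ and $r$. Let $w$ and $\zeta$ be the functions it
provides. They do not depend on $\gamma$.

Since $|Q| \le C G$, the truncations $(Q - \rho)_+ - (- Q - \rho)_+$ have compact support in $\Omega$ for $\rho > 0$.
They converge to $Q$ in $\FI$ as $\rho \to 0$. Mollifying them, choose $Q_{\gamma} \in C_c^{\infty}(\Omega)$ with
$$
  |Q_{\gamma}| \le C, \qquad
  \| Q_{\gamma} - Q \| + \| \nabla Q_{\gamma} - \nabla Q \| + \| f_0 Q_{\gamma} \| \le \gamma^2.
$$
The smooth function $V = Q_{\gamma} + \gamma w$ satisfies, on $\Omega$,
\begin{multline*}
  \gamma^{-1} f_0 V + \varepsilon \Delta V = - r + \nabla \cdot (\varepsilon \nabla Q_{\gamma} - \zeta) \\
  + \big[ (f_0 w + \nabla \cdot \zeta + r) + \gamma^{-1} f_0 Q_{\gamma} + \gamma \varepsilon \Delta w \big].
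\end{multline*}
As $\gamma \to 0$, the norm of $\varepsilon \nabla Q_{\gamma} - \zeta$ and the $L^2(\Omega)$-norm of the square bracket
are at most $\delta + o(1)$. Moreover, $V \to Q$ and $\nabla V \to \nabla Q$ in $L^2$.

Apply It\^o's formula to $e^{-\lambda s} V(x_s)$ up to the time $\theta = \tau \wedge S$. By Lemma~\ref{Lem_KV}, up to
an error of at most $C_S \delta + o(1)$, uniformly in the control,
\begin{equation} \label{Ito}
  \E e^{-\lambda \theta} V(x_{\theta}) - \E V(x_0) \approx
  \E \int_0^{\theta} e^{-\lambda s} \big( - r + (a_s + b)^T \nabla Q - \lambda Q \big)(x_s) \, ds.
\end{equation}
The expression in parentheses equals $D(x_s, a_s) - c_0(x_s) - c_1(a_s)$, where
$$
  D(x, a) = a^T \nabla Q(x) + c_1(a) - \min_{|a'| \le 1} \big( a'^T \nabla Q(x) + c_1(a') \big) \ge 0.
$$
On the left of (\ref{Ito}), $\E V(x_0) \to \int Q m_0 \, d\mu$. Since $Q_{\gamma}(x_{\tau}) = 0$, the first term there
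is at most $C / S + o(1)$ in absolute value by (\ref{Tail}). Also by (\ref{Tail}), the cost accumulated after $\theta$
is at most $C/S$ in absolute value. As $\delta$ is arbitrary, we arrive at
\begin{equation} \label{Defect}
  \limsup_{\gamma \to 0} \, \sup_a \Big| J_{\gamma}(a) - \int Q m_0 \, d\mu
  - \E \int_0^{\tau \wedge S} e^{-\lambda s} D(x_s, a_s) \, ds \Big| \le \frac{C}{S}.
\end{equation}
One has $D \ge 0$ for every control and $D = 0$ for (\ref{ControlLaw}). Letting $S \to \infty$ proves assertions 1
and~2.

Under the hypothesis of assertion 3 there exist $\rho > 0$ and a set $B \subset \{ H \le H^* - \rho \}$ of positive
measure on which $D(x, a(x)) \ge \rho$. Under $\E_{\mu}$, the drift and the diffusion coefficient of $H(x_s)$ are
bounded uniformly in $\gamma$. Hence there is $S_0 > 0$, independent of $\gamma$, such that the paths on which $H$
oscillates by at least $\rho$ during $[0, S_0]$ have measure at most $\mu(B)/2$. Any other path that visits $B$ during
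$[0, S_0]$ stays in $\Omega$ throughout this interval.

Let $Z$ be the time spent in $B$ before $\tau \wedge S_0$. By stationarity, $\E_{\mu} Z \ge S_0 \mu(B) / 2$. As $m_0$
is bounded below, $\E_0 Z$ is bounded away from zero. By (\ref{Girsanov}),
$(\E_0 Z)^2 \le C_{S_0} \E Z^2 \le C_{S_0} S_0 \E Z$. Thus the expectation in (\ref{Defect}) is bounded below by a
positive constant independent of $\gamma$ and of $S \ge S_0$, which proves assertion 3.
\end{proof}

\noindent{\em Remark~1}.~The function $Q$ is only shown to belong to $\FI$, whereas the goal functions of \cite{DF} are
locally Lipschitz. However, $Q$ need not be known exactly. If (\ref{ControlLaw}) is used with another function
$\widetilde{Q}$, then $D \le 2 |\nabla Q - \nabla \widetilde{Q}|$. By (\ref{Defect}) and Lemma~\ref{Lem_KV}, the
limiting loss tends to zero with $\| \nabla Q - \nabla \widetilde{Q} \|$. The function $\widetilde{Q}$ may be smooth,
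and it need not be conserved.

\section{Time-Optimal Energy Control}
\label{Sec_Energy}

Let now $c_0 = 1$, $c_1 = 0$, $\lambda = 0$ and $b = 0$, so that $J_{\gamma} = \E \tau$. Equation (\ref{GoalEq}) becomes
\begin{equation} \label{TimeEq}
  \int \big( \varepsilon \nabla Q^T \nabla \varphi + |\nabla Q| \varphi - \varphi \big) \, d\mu = 0
  \quad \forall \varphi \in \FI.
\end{equation}
By Theorem~\ref{Thm_Main}, the energy law is asymptotically optimal for all bounded initial densities if and only if
$\nabla Q$ is a nonpositive multiple of $\nabla H$ at almost every point of $\Omega$.

By (A3), the zeros of $\nabla H$ in $\Omega$ lie in a countable union of hypersurfaces. Hence, for $j = 0, 1, 2$, the
image of the measure $|\nabla H|^j \mu|_{\Omega}$ under $H$ has a density $\alpha_j(E)$. Integration by parts gives
$\alpha_2(E) = \int_{H < E} \Delta H \, d\mu$. Define
$$
  y(E) = \frac{1}{\varepsilon} \int_{\min H}^E
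  \exp \Big( - \frac{1}{\varepsilon} \int_{E'}^E \frac{\alpha_1}{\alpha_2} \Big) \alpha_0(E') \, dE'.
$$

\begin{proposition} \label{Prp_Ergodic}
Suppose that every element of $\FI$ is a function of $H$, which is the case if the free motion is ergodic on almost
every energy level below $H^*$. Then
$$
  Q(x) = \int_{H(x)}^{H^*} \frac{y(E)}{\alpha_2(E)} \, dE \quad \text{on } \Omega,
$$
and for every $\varepsilon > 0$ and every bounded initial density the energy law (\ref{EnergyLaw}) is asymptotically
time optimal.
\end{proposition}

\begin{proof}
By (A3), $0 < y(E) \le \mu\{ H < E \} / \varepsilon \le C \alpha_2(E)$ for $\min H < E \le H^*$. The function $y$ is
absolutely continuous, and $\varepsilon y' + \alpha_1 y / \alpha_2 = \alpha_0$. The function $Q$ given by the formula
and extended by zero is Lipschitz, belongs to $\FI$, and satisfies $0 \le Q \le C G$. Its gradient is a negative
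multiple of $\nabla H$ on $\Omega$. It remains to check (\ref{TimeEq}) for bounded $\varphi = P(H) \in \FI$, since such
functions are dense in $\FI$.

For a smooth function $\chi$, integration by parts gives
$$
  - \int \chi(H) \nabla H^T \nabla \varphi \, d\mu
  = \int \big( \chi'(H) |\nabla H|^2 + \chi(H) \Delta H \big) \varphi \, d\mu
  = \int_{\min H}^{H^*} (\chi \alpha_2)' P \, dE.
$$
By approximation this extends to absolutely continuous $\chi$. It then extends to the bounded function
$\chi = y / \alpha_2$: replace $\chi$ on $[\min H, \min H + \rho]$ by its value at the right endpoint, and let
$\rho \to 0$. Therefore
$$
  \varepsilon \int \nabla Q^T \nabla \varphi \, d\mu = \int \varepsilon y' P \, dE
  = \int \Big( \alpha_0 - \frac{\alpha_1 y}{\alpha_2} \Big) P \, dE = \int (1 - |\nabla Q|) \varphi \, d\mu. \qedhere
$$
\end{proof}

\noindent{\em Remark~2}.~In the ergodic case this is the answer suggested by stochastic averaging (cf. \cite{Zhu}). As
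$\varepsilon \to 0$, one has $y / \alpha_2 \to \alpha_0 / \alpha_1$ at regular values of $H$. The limit is the
reciprocal of the microcanonical mean of $|\nabla H|$.

\medskip

The vibrating string of \cite{DF} has a second integral, the angular momentum. Its state is $(q, p) \in \R^4$, its
input fields are $f_i = \partial / \partial p_i$, and
$$
  H = \frac{|p|^2}{2} + U(|q|^2), \qquad U(z) = \omega_0^2 \Big( \frac{z}{2} + \frac{K z^2}{4} \Big),
  \qquad \omega_0, K > 0.
$$

\begin{proposition} \label{Prp_String}
For the vibrating string with any $\varepsilon > 0$, any $H^* > 0$ and the initial state uniformly distributed in
$\Omega$, the energy law is not asymptotically time optimal.
\end{proposition}

\begin{proof}
Suppose that it is. Then $\nabla Q$ is a nonpositive multiple of $p$ a.e. Hence $Q$ is invariant under rotations of
$p$, that is, it is a function of $(q, H)$. In these variables $f_0 Q = 0$ reads $p^T \partial_q Q = 0$ for all
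directions of $p$. Thus $Q = P(H)$, where $P$ is locally absolutely continuous on $(0, H^*)$ and $P' \le 0$. Testing
(\ref{TimeEq}) with functions of $H$ gives $- \varepsilon (\alpha_2 P')' - \alpha_1 P' = \alpha_0$. So $P$ is of class
$C^2$, and $P'(E) \ne 0$ for some $E \in (0, H^*)$.

Now test (\ref{TimeEq}) with smooth functions of the energy and the angular momentum. Let $j$ be the square of the
angular momentum, and let $\langle \cdot \rangle$ be the time average over a radial period at energy $E$. One obtains
\begin{equation} \label{Affine}
  \varepsilon P''(E) \langle |p|^2 \rangle + P'(E) \langle |p| \rangle + 2 \varepsilon P'(E) + 1 = 0
\end{equation}
for all small $j > 0$.

The variable $z = |q|^2$ satisfies $\dot{z}^2 = 8 z (E - U(z)) - 4 j$. It oscillates between two roots of the
right-hand side, which remain simple at $j = 0$. Start it at the larger root. Then $z(t, j)$, its period, and
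$w(t, j) = |p|^2 = 2 (E - U(z))$ are smooth up to $j = 0$. In particular, $\langle |p|^2 \rangle$ has a bounded
derivative in $j$.

On the other hand, $w(0, j) = j / z(0, j)$, so $\partial_j w(0, 0) > 0$. Within a period centred at $t = 0$, the
function $w(t, 0)$ vanishes only at $t = 0$, and $w(t, 0) = O(t^2)$. By Fatou's lemma, the integral of
$\partial_j w / \sqrt{w}$ over a period tends to $+\infty$ as $j \to +0$. Hence $\langle |p| \rangle$ has an unbounded
derivative, which contradicts (\ref{Affine}).
\end{proof}

By uniqueness, the optimal goal function of the string is invariant under simultaneous rotations of $q$ and $p$. It is
therefore a function of the energy and the angular momentum.

\section{Energy Control of Chaotic Mechanical Systems}
\label{Sec_Anosov}

\subsection{Problem Formulation}

We now let the noise be weaker than in Theorem~\ref{Thm_Main}. Consider a mechanical system on a closed connected
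Riemannian manifold $N$ of dimension at least two. Let it be \emph{fully actuated}, in the sense that
$\sum \langle Y_i, v \rangle^2 = |v|^2$. Then $|\nabla H| = |v|$, and all forces of norm at most $\gamma$ are
available. We use (\ref{NoisySys}) with $b = 0$ and without the cut-off, and work in the original time $t$. As before,
$\tau$ is $\gamma$ times the time at which $H$ reaches $H^*$.

Let $\max U < E_0 < H^*$, and suppose that the free flow $\Phi^t$ is Anosov on each level $\{ H = E \}$ with
$E_0 \le E \le H^*$. This holds, for example, if $N$ has negative curvature and $E_0$ is large. Denote by
$\overline{v}(E)$ the Liouville mean of $|v|$ on the level, and by $\widehat{v}(E)$ the largest mean of $|v|$ over all
invariant probability measures on it. Put
$$
  \overline{T} = \int_{H(x(0))}^{H^*} \frac{dE}{\overline{v}(E)}, \qquad
  \widehat{T} = \int_{H(x(0))}^{H^*} \frac{dE}{\widehat{v}(E)}.
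$$

\begin{theorem} \label{Thm_Anosov}
Under the assumptions of this section, let the initial state have a fixed bounded density that vanishes outside
$\{ E_0 \le H < H^* \}$. Let $\sigma = \sigma(\gamma) \ge 0$ satisfy $\sigma^2 / \gamma \to 0$ as $\gamma \to 0$. Then:
\begin{enumerate}
\item under the energy law, $\tau - \overline{T} \to 0$ in probability;

\item if $\sigma / \gamma \to \infty$, then $\Prob(\tau < \overline{T} - \delta) \to 0$ for each $\delta > 0$,
uniformly over admissible controls;

\item $\Prob(\tau < \widehat{T} - \delta) \to 0$ for each $\delta > 0$, uniformly over admissible controls, and if
$\sigma \sqrt{\log(1/\gamma)} / \gamma \to 0$, then there are admissible controls with $\tau - \widehat{T} \to 0$ in
probability;

\item if $U$ is not constant, then $\widehat{v}(E) > \overline{v}(E)$ for all $E \in [E_0, H^*]$, so that
$\widehat{T} < \overline{T}$.
\end{enumerate}
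\end{theorem}

The Anosov property is open, so it holds on a compact interval $I \subset (\max U, \infty)$ that contains $[E_0, H^*]$
in its interior. Denote $\Sigma = \{ H \in I \}$. We use the following published facts about a smooth volume-preserving
Anosov flow on a closed connected manifold; see \cite{FH} for the general theory.
\begin{enumerate}
\item[(F1)] The volume is ergodic. The entropy of an invariant probability measure is at most its mean unstable
expansion rate, with equality only for the normalized volume \cite{BR}.
\item[(F2)] Measures carried by single periodic orbits are dense among invariant probability measures \cite{Sigmund}.
\item[(F3)] Two H\"older functions with the same equilibrium state differ by a constant and a coboundary \cite{FH}.
\item[(F4)] If the flow is geodesic, then a smooth function on the base manifold whose integrals over all closed
geodesics vanish is zero \cite{DS}.
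\end{enumerate}
By (F2), $\widehat{v}(E)$ is the supremum of the ratio of length to period over the periodic orbits of energy $E$. By
weak compactness of measures, $\widehat{v}$ is upper semicontinuous.

\subsection{A Large Deviation Estimate}

Put $F = \Phi^1$ and $\varphi = \int_0^1 (|v| / \overline{v}(H) - 1) \circ \Phi^t \, dt$. We need a nonautonomous form
of the standard upper bound for large deviations in hyperbolic systems (cf. \cite{Young,Kifer}).

\begin{lemma} \label{Lem_LD}
For any $\delta > 0$ there exist $\rho, c, C > 0$ with the following property. Let $F_1, F_2, \ldots$ be
diffeomorphisms that are $\rho$-close to $F$ in $C^1$ on a fixed neighbourhood of $\Sigma$, and let
$x_k = F_k(x_{k-1})$. Then for all $n$
$$
  \mu \Big\{ x_0 \colon x_0, \ldots, x_{n-1} \in \Sigma, \ \sum_{k < n} \varphi(x_k) \ge \delta n \Big\}
  \le C e^{-cn}.
$$
\end{lemma}

\begin{proof}
Over $\Sigma$ there is a continuous invariant splitting $E^s \oplus E^c \oplus E^u$. The plane $E^c$ accounts for the
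flow direction and the energy, and $DF^k$ grows at most linearly on it. Choose a metric adapted to this splitting, and
put $\Gamma = \log |\det DF|_{E^u}|$.

Let $\nu$ be an $F$-invariant probability measure on $\Sigma$, and let $h_{\nu}$ be its entropy. Average $\nu$ over the
flow and apply (F1) to the ergodic components. This gives $h_{\nu} \le \int \Gamma d\nu$, and equality implies
$\int \varphi \, d\nu = 0$. The entropy of a $C^{\infty}$ map of a closed manifold is upper semicontinuous in the
measure \cite{Newhouse}. This applies to $F|_{\Sigma}$, since one can cut off $f_0$ and embed a neighbourhood of
$\Sigma$ in a closed manifold. Hence $h_{\nu} - \int \Gamma d\nu$ is bounded above by a negative constant on the
compact set of measures with $\int \varphi \, d\nu \ge \delta / 2$. By the variational principle, for a small
$\beta > 0$ the function $\Psi = - \Gamma + \beta (\varphi - \delta)$ has negative topological pressure on $\Sigma$.
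Denote this pressure by $-4c$.

We claim that for small $r$ and $\rho$, and any points $z_0, \ldots, z_{n-1} \in \Sigma$,
\begin{equation} \label{Volume}
  \mu \big\{ x_0 \colon \dist(x_k, z_k) < r \ \ \forall k < n \big\}
  \le C \exp \Big( c n - \sum_{k < n} \Gamma(z_k) \Big).
\end{equation}
Take a thin cone field around $E^u$ that $DF$ maps strictly into itself. Use exponential charts at the points $z_k$,
and foliate the first ball by flat discs parallel to $E^u(z_0)$. If the set in (\ref{Volume}) is nonempty and $r$,
$\rho$ are small, then in these charts each $F_{k+1}$ takes chords and tangent vectors lying in the cone to chords and
tangent vectors lying in the cone. Consider the part of one disc that belongs to the set. Its image at time $n - 1$ is a
Lipschitz graph over a bounded subset of $E^u(z_{n-1})$, so it has bounded volume. If the cone is thin enough, the step
from $k$ to $k + 1$ multiplies the volume element of the disc by at least $e^{\Gamma(z_k) - c}$. Fubini's theorem gives
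(\ref{Volume}).

Decrease $r$ so that $\beta \varphi$ varies by at most $c$ between points at distance less than $r$. By the definition
of pressure, there are an integer $l$ and a finite set $\mathcal{Y} \subset \Sigma$ such that every $F$-orbit of length
$l$ in $\Sigma$ stays within $r/2$ of the orbit of a point of $\mathcal{Y}$, and
$$
  \sum_{y \in \mathcal{Y}} \exp \sum_{k < l} \Psi(F^k y) \le e^{-3cl}.
$$
For small $\rho$, each block of length $l$ of a perturbed orbit in $\Sigma$ then stays within $r$ of such an orbit.

Let $n = pl$. Every point of the set in the lemma is described by a word in $\mathcal{Y}^p$. The corresponding sequence
$z_k$ satisfies $\beta \sum (\varphi(z_k) - \delta) \ge - cn$. By (\ref{Volume}), the word contributes at most
$C \exp(2cn + \sum \Psi(z_k))$ to the measure. The sum over all words is at most $C e^{-cn}$. For general $n$,
discarding the last incomplete block only changes $C$.
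\end{proof}

\subsection{Proof of Theorem~\ref{Thm_Anosov}}

We begin with two observations valid for every control. Fix $S > 1 + \int_I dE / \overline{v}$, and consider the time
interval $[0, S / \gamma]$.

First, let $z(t) = \int_0^t u \, dt' + \sigma W(t)$ be the integrated input. On $[k, k+1]$, the substitution
$v = \widetilde{v} + \sum (z_i(t) - z_i(k)) Y_i(q)$ turns (\ref{NoisySys}) into an ordinary differential equation that
depends smoothly on $z(t) - z(k)$; this is the Doss--Sussmann transformation. Thus the transition maps are defined for
each path $z$ and preserve $\mu$. On compact sets and for small increments they are Lipschitz functions of
$z(\cdot) - z(k)$, from the uniform norm to the $C^1$ norm. With probability tending to one,
\begin{equation} \label{Increments}
  |W(t) - W(k)| \le C \sqrt{\log(1/\gamma)} \quad \text{for all } k \le S / \gamma, \ t \in [k, k+1].
\end{equation}
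On this event the increments of $z$ are at most $\rho_{\gamma} = \gamma + C \sigma \sqrt{\log(1/\gamma)}$, which tends
to zero. So on intervals of bounded length starting in $\Sigma$ the motion is uniformly close to a free one.

Second, let $V$ be a smooth positive function on $I$. By It\^o's formula, Doob's inequality and
$\sigma^2 / \gamma \to 0$, on every interval $[t_1, t_2] \subset [0, S/\gamma]$ spent in $\Sigma$ one has
\begin{equation} \label{EnergyBalance}
  \int_{H(x(t_1))}^{H(x(t_2))} \frac{dE}{V(E)} = \int_{t_1}^{t_2} \frac{u^T \nabla H}{V(H)} \, dt + o(1).
\end{equation}
The error tends to zero in probability, uniformly in the interval and the control. Suppose that
$\tau < \int_{H(x(0))}^{H^*} dE / V - \delta$. Take $t_2 = \tau / \gamma$, and let $t_1$ be the last earlier time at
which $H = H(x(0))$. Since $u^T \nabla H \le \gamma |v|$, outside an event of vanishing probability we get
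\begin{equation} \label{Excess}
  x([t_1, t_2]) \subset \Sigma, \qquad
  \int_{t_1}^{t_2} \Big( \frac{|v|}{V(H)} - 1 \Big) dt > \frac{\delta}{2 \gamma}.
\end{equation}

\emph{Assertion 1.} This is the argument of Anosov's averaging theorem \cite{Anosov}. Let $\chi$ be a smooth cut-off
supported in $I$ and equal to one near $[E_0, H^*]$. Apply the smooth feedback $\gamma \chi(H) \nabla H / |\nabla H|$
for all times. The closed-loop drift has divergence $O(\gamma)$, so the density of $x(t)$ is bounded uniformly for
$t \le 2S / \gamma$.

Put $\varphi_0 = \chi(H) (|v| / \overline{v}(H) - 1)$. Splitting time into blocks of a fixed length $l$, we obtain
$$
  \limsup_{\gamma \to 0} \E \sup_{t \le S / \gamma} \Big| \gamma \int_0^t \varphi_0(x(t')) \, dt' \Big|
  \le C \int \Big| \frac{1}{l} \int_0^l \varphi_0 \circ \Phi^t \, dt \Big| \, d\mu.
$$
By ergodicity, the right-hand side tends to zero as $l \to \infty$. Hence (\ref{EnergyBalance}) gives
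$\int_{H(x(0))}^{H(x(t))} dE / \overline{v} = \gamma t + o(1)$ as long as $\chi(H) = 1$. With probability tending to
one the motion therefore reaches $H^*$ before the cut-off acts, and $\tau - \overline{T} \to 0$.

\emph{Assertion 2.} Take $V = \overline{v}$. Let $\mathcal{B}$ be the event that all the increments of $z$ considered
above are at most $\rho_{\gamma}$, and that for some integers $0 \le k_1 < k_2 \le S / \gamma$
$$
  x(k_1), \ldots, x(k_2 - 1) \in \Sigma, \qquad \sum_{k_1 \le k < k_2} \varphi(x(k)) \ge \frac{\delta}{3 \gamma}.
$$
By (\ref{Increments}) and (\ref{Excess}), it suffices to prove that $\Prob(\mathcal{B}) \to 0$.

Let $\Prob_0$ be the Girsanov measure under which $z / \sigma$ is a Brownian motion independent of $x(0)$. Under
$\Prob_0$ and conditionally on $z$, the density of $x(k_1)$ is at most $\sup m_0$. The last inequality forces
$k_2 - k_1 \ge \delta / (3 \gamma \max |\varphi|)$, and it makes the mean of the summands at least $\delta / 3S$.
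Lemma~\ref{Lem_LD} and a sum over $k_1, k_2$ give $\Prob_0(\mathcal{B}) \le e^{-c' / \gamma}$ for some $c' > 0$ and all
small $\gamma$. The relative entropy of $\Prob$ with respect to $\Prob_0$ is
$$
  \frac{1}{2 \sigma^2} \E \int_0^{S / \gamma} |u|^2 dt \le \frac{S \gamma}{2 \sigma^2}.
$$
By the entropy inequality,
$$
  \Prob(\mathcal{B}) \le \frac{\log 2 + S \gamma / 2 \sigma^2}{\log (1 / \Prob_0(\mathcal{B}))}
  \le \frac{1}{c'} \Big( \gamma \log 2 + \frac{S \gamma^2}{2 \sigma^2} \Big) \to 0.
$$

\emph{Assertion 3, lower bound.} Let $V > \widehat{v}$ on $I$. The function $|v| / V(H) - 1$ has a negative mean for
every invariant probability measure on $\Sigma$. By compactness, there is $l$ such that its integral over each free
motion of duration $l$ in $\Sigma$ is at most $-1$. On the event (\ref{Increments}), the integral in (\ref{Excess}) is
then bounded above by a constant, so (\ref{Excess}) fails for small $\gamma$. Since $\widehat{v}$ is upper
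semicontinuous, $\int_I (1 / \widehat{v} - 1 / V) \, dE$ can be made arbitrarily small. This proves the lower bound.

\emph{Assertion 3, construction of the control.} Fix a small $\delta > 0$ and put $\gamma' = (1 - \delta) \gamma$. We
first build a noise-free reference motion with control bounded by $\gamma'$. It is allowed to have jumps of size
$O(\gamma^2)$, a bounded number of them per unit time.

By (F2), each level carries a periodic orbit of mean speed greater than $\widehat{v} - \delta$. Being hyperbolic, it
continues to a smooth family of periodic orbits with energy $E$, length $\mathcal{L}(E)$ and period $\mathcal{T}(E)$.
By upper semicontinuity, $\mathcal{L} / \mathcal{T} > \widehat{v} - \delta$ on an open interval of energies. Finitely
many such intervals cover $[E_0, H^* + \delta]$.

On a section transversal to one family, take coordinates $(E, y)$ in which the periodic orbits are given by $y = 0$.
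For $y = O(\gamma)$, the return map of the feedback $\gamma' \nabla H / |\nabla H|$ has the form
$$
  E' = E + \gamma' \mathcal{L}(E) + O(\gamma^2), \qquad y' = A(E) y + \gamma' B(E) + O(\gamma^2),
$$
and the return time is $\mathcal{T}(E) + O(\gamma)$. The matrix $A(E)$ is hyperbolic, so
$y_*(E) = (\mathrm{Id} - A(E))^{-1} B(E)$ is smooth. The point $(E, \gamma' y_*(E))$ is mapped to
$(E', \gamma' y_*(E') + O(\gamma^2))$. Thus, with one jump per period, the reference motion follows the family and
gains energy at the mean rate $\gamma' \mathcal{L} / \mathcal{T} + O(\gamma^2)$.

It remains to pass from the initial state to the first family, and from each family to the next. By transitivity and
local product structure, for any points $x'$, $x''$ on one level, some point of the local strong unstable manifold of
$x'$ is carried to the local strong stable manifold of $x''$ in bounded time. The bound is uniform over $I$ by
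compactness. Given points $x_1$, $x_2$ on one level, take $x' = \Phi^T x_1$ and $x'' = \Phi^{-T} x_2$ with
$T = C \log(1 / \gamma)$, and prolong the connecting orbit by $T$ in both directions. This gives a free motion of
duration $O(\log(1 / \gamma))$ that joins $x_1$ to $x_2$ up to errors $\gamma^2$.

The resulting reference motion reaches the level $H^* + \delta$ in a time at most
\begin{equation} \label{RefTime}
  \frac{1}{\gamma'} \int_{H(x(0))}^{H^* + \delta} \frac{dE}{\widehat{v}(E) - \delta} + o(1 / \gamma).
\end{equation}
To make it measurable in $x(0)$, use one reference motion for each cell of a finite Borel partition of mesh $\gamma^2$.

Now track this motion. Let $d_k$ be the distance between the actual and the reference state at time $k$. Since the
system is fully actuated, its linearization on a unit time interval is controllable, uniformly on compact sets. By the
inverse function theorem, if $d_k$ is small, there is a control on $[k, k+1]$, within $C (d_k + \gamma^2)$ of the
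reference control, that steers the noise-free system from $x(k)$ to the reference state at time $k + 1$. Apply it if it
is bounded by $\gamma$, and apply zero otherwise.

On the event (\ref{Increments}), induction gives $d_{k+1} \le C \sigma \sqrt{\log(1 / \gamma)} = o(\gamma)$. So for
small $\gamma$ all corrections are smaller than $\delta \gamma$, and the level $H^*$ is reached by the time
(\ref{RefTime}). Letting $\delta \to 0$ slowly with $\gamma$ and using the lower bound, we get
$\tau - \widehat{T} \to 0$.

\emph{Assertion 4.} Suppose that $\widehat{v}(E) = \overline{v}(E)$. On this level the function
$|v| - \overline{v}(E)$ has a nonpositive mean for every invariant measure, and zero mean for the Liouville measure. By
(F1), the Liouville measure is the equilibrium state of minus the unstable expansion rate. It therefore remains an
equilibrium state after $|v| - \overline{v}(E)$ is added to this potential. By (F3), $|v| - \overline{v}(E)$ is a
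coboundary plus a constant, and the constant is zero. Hence its integral over every periodic orbit vanishes.

The orbits of energy $E$ are the geodesics of the Jacobi metric, which is $2 (E - U)$ times the original one. Its arc
length element is $|v|^2 dt$. Its geodesic flow is a smooth time change of $\Phi^t$, and so it is Anosov. Since
$|v| = \sqrt{2 (E - U(q))}$, the expression $(|v| - \overline{v}(E)) / |v|^2$ is a smooth function on $N$ with zero
integrals over all closed geodesics. By (F4) it vanishes, and $U$ is constant. \qed

\section{Conclusion}

Under assumptions (A1)--(A3), with a bounded initial density and input noise of intensity
$\sqrt{2 \varepsilon \gamma}$, the greedy character of the Speed-Gradient method costs nothing as $\gamma \to 0$,
provided that the goal function is the first integral determined by (\ref{GoalEq}). For time-optimal swing-up this goal
function yields the energy law when the energy is the only first integral, and a different law for the vibrating
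string. For fully actuated systems with Anosov energy levels and a nonconstant potential, it is the noise that makes
the energy law optimal: without it, periodic orbits give a strictly faster swing-up.

Two questions are not settled here. The first is the behaviour of $Q$ as $\varepsilon \to 0$ for a general free motion.
The second is the minimum time in the window $\gamma / \sqrt{\log(1/\gamma)} \lesssim \sigma \lesssim \gamma$ left open
by Theorem~\ref{Thm_Anosov}.

\begin{thebibliography}{99}

\bibitem{Anosov}
D.~V. Anosov.
\newblock Averaging in systems of ordinary differential equations with rapidly oscillating solutions.
\newblock {\em Izv. Akad. Nauk SSSR Ser. Mat.}, 24:721--742, 1960.

\bibitem{BHN}
H.~Berestycki, F.~Hamel, and N.~Nadirashvili.
\newblock Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena.
\newblock {\em Comm. Math. Phys.}, 253:451--480, 2005.

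\bibitem{BP}
A.~Bombrun and J.-B. Pomet.
\newblock The averaged control system of fast oscillating control systems.
\newblock {\em SIAM J. Control Optim.}, 51:2280--2305, 2013. arXiv:1112.0983.

\bibitem{BR}
R.~Bowen and D.~Ruelle.
\newblock The ergodic theory of Axiom A flows.
\newblock {\em Invent. Math.}, 29:181--202, 1975.

\bibitem{CAS}
F.~L. Chernousko, L.~D. Akulenko, and B.~N. Sokolov.
\newblock {\em Control of Oscillations} (in Russian).
\newblock Nauka, Moscow, 1980.

\bibitem{CKRZ}
P.~Constantin, A.~Kiselev, L.~Ryzhik, and A.~Zlato\v{s}.
\newblock Diffusion and mixing in fluid flow.
\newblock {\em Ann. of Math.}, 168:643--674, 2008.

\bibitem{DS}
N.~S. Dairbekov and V.~A. Sharafutdinov.
\newblock Some problems of integral geometry on Anosov manifolds.
\newblock {\em Ergodic Theory Dynam. Systems}, 23:59--74, 2003.

\bibitem{DF}
M.~V. Dolgopolik and A.~L. Fradkov.
\newblock Speed-Gradient control of the Brockett integrator.
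\newblock arXiv:1810.01368, 2018.

\bibitem{FO}
A.~Fedorov and A.~Ovseevich.
\newblock Asymptotic control theory for a system of linear oscillators.
\newblock {\em Moscow Math. J.}, 16:561--598, 2016.

\bibitem{FH}
T.~Fisher and B.~Hasselblatt.
\newblock {\em Hyperbolic Flows}.
\newblock European Mathematical Society, 2019.

\bibitem{Fradkov}
A.~L. Fradkov.
\newblock {\em Cybernetical Physics: From Control of Chaos to Quantum Control}.
\newblock Springer, Berlin, 2007.

\bibitem{GT}
V.~Gelfreich and D.~Turaev.
\newblock Unbounded energy growth in Hamiltonian systems with a slowly varying parameter.
\newblock {\em Comm. Math. Phys.}, 283:769--794, 2008.

\bibitem{HO}
B.~R. Hunt and E.~Ott.
\newblock Optimal periodic orbits of chaotic systems.
\newblock {\em Phys. Rev. Lett.}, 76:2254--2257, 1996.

\bibitem{IK}
H.~Ishii and T.~Kumagai.
\newblock Averaging of Hamilton--Jacobi equations along divergence-free vector fields.
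\newblock {\em Discrete Contin. Dyn. Syst.}, 41:1519--1542, 2021.

\bibitem{Kifer}
Y.~Kifer.
\newblock Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled
averaging.
\newblock {\em Mem. Amer. Math. Soc.}, 201(944), 2009.

\bibitem{KLO}
T.~Komorowski, C.~Landim, and S.~Olla.
\newblock {\em Fluctuations in Markov Processes}.
\newblock Springer, Berlin, 2012.

\bibitem{Kushner}
H.~J. Kushner.
\newblock {\em Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}.
\newblock Birkh\"auser, Boston, 1990.

\bibitem{Newhouse}
S.~E. Newhouse.
\newblock Continuity properties of entropy.
\newblock {\em Ann. of Math.}, 129:215--235, 1989.

\bibitem{OGY}
E.~Ott, C.~Grebogi, and J.~A. Yorke.
\newblock Controlling chaos.
\newblock {\em Phys. Rev. Lett.}, 64:1196--1199, 1990.

\bibitem{Sigmund}
K.~Sigmund.
\newblock On the space of invariant measures for hyperbolic flows.
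\newblock {\em Amer. J. Math.}, 94:31--37, 1972.

\bibitem{Young}
L.-S. Young.
\newblock Some large deviation results for dynamical systems.
\newblock {\em Trans. Amer. Math. Soc.}, 318:525--543, 1990.

\bibitem{Zhu}
W.~Q. Zhu.
\newblock Nonlinear stochastic dynamics and control in Hamiltonian formulation.
\newblock {\em Appl. Mech. Rev.}, 59:230--248, 2006.

\end{thebibliography}

\end{document}
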